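# Safe and Robust Domains of Attraction under Full-Dimensional Disturbances: $C^1$-Density of Hyperbolicity and Geometrically Convergent Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-based methods for estimating safe robust domains of attraction (DOAs) start from a robust invariant set (RIS) with a known decay rate and a known initial region of attraction. For nonsingleton RISs, neither is generally available. We study systems $x_{k+1}=f(x_k,w_k)+u_k$ in any dimension $n\ge2$. The map $f$ is $C^1$ in the state with invertible Jacobian, $w_k$ ranges over an arbitrary compact set, and $u_k$ ranges over a compact domain with $C^1$ boundary, however small. We introduce a hyperbolicity condition on a given ball and prove that, with the disturbance sets fixed, it holds for a $C^1$ open and dense set of maps $f$. In that ball, a hyperbolic system has finitely many attractors, and every Lyapunov stable or minimal RIS is exponentially stable. Attractors and the complements of their safe robust DOAs are fixed points of local contractions in the Hausdorff metric, and they move at most linearly with the model error. When the ball is trapping, we also prove a converse. As applications, finite-horizon DOA estimates converge geometrically, and, when $u_k$ ranges over a Euclidean ball, an explicit test yields an initial region of attraction for every exponentially stable RIS.

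## I. Introduction

The safe robust domain of attraction (DOA) of a robust invariant set (RIS) consists of the states from which every disturbed trajectory respects the state constraints and approaches the RIS. Serry, Fitzsimmons, and Liu [1] characterized this set by value functions on the space of compact sets, and estimated it with verified neural networks. Their method needs a summable decay rate near the RIS and an initial region of attraction (ROA). They leave open the systematic construction of initial ROAs for nonsingleton RISs. Their analysis also gives no bound on the distance between an estimate and the true DOA.

Nonsingleton RISs are unavoidable under persistent additive disturbances. It is therefore natural to ask whether the estimation problem is well posed for a typical disturbed system. Undisturbed dynamics gives little reason to expect this, since in dimension three infinitely many attractors coexist for locally $C^1$-generic diffeomorphisms [2].

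Several partial results are known for bounded disturbances. There are finitely many physical measures [3] and finitely many *minimal* invariant sets [4], whose stability and bifurcations are studied in [4], [5]. Finiteness of minimal sets follows from a volume argument, which neither counts nested attractors nor gives a rate of attraction. Generic continuous-time systems on surfaces are described in [6], [7]. Grüne [8] relates given attraction rates to robustness and discretization errors. The closest result in arbitrary dimension is that of Kourliouros et al. [9]. They introduce a boundary map and prove persistence of a minimal invariant set, assuming that its boundary is smooth and that its normal bundle is normally hyperbolic. However, singular boundaries appear in computations already for the Hénon map [10].

In this paper, we answer the question for locally invertible systems with a full-dimensional additive disturbance (Assumption 1), on any bounded region and in every dimension $n\ge2$. No regularity is imposed on the RIS, and the safe set need only be open. There are three main results.

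1. A RIS is exponentially stable if and only if a scalar gain contracts along its boundary (Theorem 5).
2. A single hyperbolicity condition makes all attractors and all safe robust DOAs in the region well conditioned. In a trapping region, the condition is also necessary (Theorem 8).
3. Hyperbolic systems are $C^1$ open and dense (Theorem 12).

The density proof uses one fine-scale perturbation pattern for all systems. It forces the worst-case trajectories onto finitely many lines, where a one-dimensional Sard argument applies.

Some ingredients have earlier counterparts. The propagation of normals along boundaries is the mechanism of [9]. Our definition of hyperbolicity follows the "no bounded solution" criteria of Sacker and Sell [11] and Mañé [12]. Pinning optimal trajectories by a rapidly varying potential is in the spirit of the anti-integrable limit [13].

Sections II and III give the notation and the setup. Section IV studies boundary trajectories. Section V characterizes hyperbolic systems, and Section VI proves their density. Section VII treats DOA estimation, and Section VIII concludes.

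## II. Notation and preliminaries

The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is its closed unit ball, and $\|\cdot\|_\infty$ is the maximum norm. We write $s_+=\max\{s,0\}$. For nonempty closed sets,
$$
\mathbf d^{\rm a}_{\rm H}(X,Y)=\sup_{x\in X}\operatorname{dist}(x,Y),\qquad
\mathbf d_{\rm H}(X,Y)=\max\{\mathbf d^{\rm a}_{\rm H}(X,Y),\mathbf d^{\rm a}_{\rm H}(Y,X)\}.
$$
Convergence of sets refers to $\mathbf d_{\rm H}$. The nonempty compact subsets of a compact set form a compact space. The closed sets at distance at most $r$ from a given closed set form a complete space.

## III. Problem formulation

Let $n\ge2$, let $W\subset\mathbb R^m$ be nonempty and compact, and consider
$$
x_{k+1}=f(x_k,w_k)+u_k,\qquad w_k\in W,\quad u_k\in U. \tag{1}
$$

**Assumption 1.** The maps $f$ and $D_xf$ are continuous on $\mathbb R^n\times W$, and $D_xf$ is invertible everywhere. Moreover, $U=\{\phi\le0\}\neq\emptyset$, where $\phi\in C^1(\mathbb R^n)$ tends to $\infty$ at infinity and $\nabla\phi\ne0$ on $\{\phi=0\}$.

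The set $U$ may be arbitrarily small and need not be convex. Define
$$
G(x,w,y)=\phi(y-f(x,w)),\qquad F(X)=f(X,W)+U,\qquad F^*(Y)=\{x:F(x)\cap Y\ne\emptyset\}.
$$
A *transition* is a triple $(x,w,y)$ with $G\le0$. It is *strict* if $G<0$ and *tight* if $G=0$. A *trajectory* is a finite or infinite sequence of transitions $(x_k,w_k,x_{k+1})$. At a tight transition, the gradients $G_x$ and $G_y$ are nonzero. The *reversed system* $G^*(x,w,y)=G(y,w,x)$ has the same property, and its set map is $F^*$.

We name a system by its function $G$. We write $G_j\to G$ if $f_j\to f$ and $D_xf_j\to D_xf$ locally uniformly, and $\phi_j-\phi\to0$ uniformly together with its gradient. For small $\delta>0$, the system $G+\delta$ satisfies Assumption 1. Its set map is denoted by $F_\delta$.

A closed set $A$ is *invariant* if $F(A)\subseteq A$. An invariant set is *stable* if trajectories starting sufficiently close to it remain arbitrarily close to it. It is *exponentially stable* if there are $r,C>0$ and $\rho\in(0,1)$ such that
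$$
\operatorname{dist}(x_k,A)\le C\rho^k\operatorname{dist}(x_0,A)\quad\text{whenever }\operatorname{dist}(x_0,A)\le r.
$$
A RIS is a nonempty compact invariant set. It is *minimal* if it contains no other RIS, and it is a *fixed set* if $F(A)=A$. If $T$ is nonempty and compact and $F(T)\subseteq\operatorname{int}T$, then the *attractor* $\bigcap_kF^k(T)$ is a stable fixed set.

Throughout, $Q$ is a closed ball. Let $\mathcal X\subseteq Q$ be an open safe set containing a RIS $\mathcal A$. The safe robust DOA $\mathcal D$ is the set of states from which all trajectories remain in $\mathcal X$ and converge to $\mathcal A$. A *safe robust ROA* is a set $E$ with $\mathcal A\subseteq E\subseteq\mathcal D$ and $F(E)\subseteq E$. The complement $K=\mathbb R^n\setminus\mathcal D$ satisfies
$$
K=(\mathbb R^n\setminus\mathcal X)\cup F^*(K).
$$

**Lemma 1** ([1, Section IV]). *If $\mathcal A$ is exponentially stable, then $\mathcal D$ is open. For every nonempty compact $X\subseteq\mathcal D$, the sets $F^k(X)$ are compact subsets of $\mathcal D$, and $\mathbf d^{\rm a}_{\rm H}(F^k(X),\mathcal A)\to0$.*

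In this case, trajectories from the compact set $\{\operatorname{dist}(\cdot,K)\ge\varepsilon\}$ stay at a positive distance from $K$. Hence $K$ is stable for the reversed system.

We treat two settings together.

- **Forward:** the system is $G$, the set $A\subseteq Q$ is a RIS, $S=\emptyset$, and $\Phi=F$.
- **Backward:** the system is $G^*$, the set $A=K$ is as in Lemma 1, $S=\mathbb R^n\setminus\mathcal X$, and $\Phi(X)=S\cup F^*(X)$.

In both settings, $\Phi(A)\subseteq A$ and $\partial A\subseteq Q$. Statements about both are written with the letters $G$ and $F$.

Fix a closed ball $Q'$ whose interior contains $Q+\mathbb B$ and its image under (1). In both settings, and for all nearby systems, a transition from $A+\mathbb B$ to a point outside $S$ has both states in $Q'$. We write $\|G_1-G_2\|$ for the supremum norm on $Q'\times W\times Q'$.

## IV. Properties of boundary trajectories

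The *gain* of a tight transition is
$$
a(x,w,y)=\|G_x(x,w,y)\|/\|G_y(x,w,y)\|.
$$

**Lemma 2** (See the proof in Appendix A). *Let $G_j\to G$, let transitions $(x_j,w_j,y_j)$ of $G_j$ converge to a tight transition $(x,w,y)$, and let $x_j'\to x$. Then*
$$
\operatorname{dist}(y_j,F_j(x_j'))\le(a(x,w,y)+o(1))\|x_j-x_j'\|. \tag{2}
$$
*Moreover, there are $L\ge1$ and $r_0>0$ such that the following holds for all $G_1,G_2$ near $G$. All gains in $Q'$ lie in $[1/L,L]$, and*
$$
\operatorname{dist}(y,F_2(x'))\le L(\|x-x'\|+\|G_1-G_2\|) \tag{3}
$$
*for every transition $(x,w,y)$ of $G_1$ in $Q'$ and every $x'\in x+r_0\mathbb B$.*

In particular, for closed $X,Y\subseteq A+\mathbb B$ with $\mathbf d_{\rm H}(X,Y)\le r_0$,
$$
\mathbf d_{\rm H}(\Phi_1(X),\Phi_2(Y))\le L(\mathbf d_{\rm H}(X,Y)+\|G_1-G_2\|). \tag{4}
$$

### A. Taut trajectories and hyperbolicity

Call a set *taut* if no trajectory made of one or more strict transitions starts and ends in it. A trajectory is taut if its set of states is taut. We use three observations repeatedly.

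1. The transitions of a taut trajectory are tight. Since strict inequalities persist, pointwise limits of taut trajectories are taut whenever the functions $G$ converge locally uniformly.
2. Let $A$ be closed and invariant. A strict transition from $A$ ends in $\operatorname{int}A$. So does any transition from $\operatorname{int}A$, because moving its initial state makes it strict. Thus $\partial A$ is taut, and a trajectory in $A$ that ends in $\partial A$ lies entirely in $\partial A$.
3. At an intermediate state $x_k$ of a taut trajectory, the vector $G_y$ of the incoming transition and the vector $-G_x$ of the outgoing one have the same direction. Otherwise, moving $x_k$ would make both transitions strict. We denote the unit vector in this direction by $\nu_k$.

Along a taut trajectory with gains $a_k$, define
$$
\gamma_0=1,\qquad\gamma_{k+1}=a_k\gamma_k.
$$
For system (1), $a_k=\|D_xf(x_k,w_k)^\top\nu_{k+1}\|$. To first order, $\gamma_k$ is the relative width at time $k$ of a small gap in the normal direction.

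**Definition 1.** The system is *hyperbolic on $Q$* if every bi-infinite taut trajectory in $Q$ satisfies $\inf_{k\in\mathbb Z}\gamma_k=0$.

Time reversal replaces $\gamma_k$ by $\gamma_{-k}$. Hence $G$ is hyperbolic if and only if $G^*$ is.

**Lemma 3.** *Let $G$ be hyperbolic on $Q$ and let $\theta\in(0,1)$. There is $N$ such that, for all systems near $G$, every taut trajectory $(x_k)_{|k|\le N}$ in $Q$ has $\min_k\gamma_k<\theta$. In particular, hyperbolicity on $Q$ is an open property.*

*Proof.* Otherwise, there are $G_j\to G$ with taut trajectories on $|k|\le j$ that satisfy $\gamma_k\ge\theta$. A diagonal limit contradicts hyperbolicity. Applying the conclusion repeatedly along a bi-infinite taut trajectory of a nearby system gives $\inf\gamma_k=0$. ∎

### B. An indirect method for invariant sets

**Lemma 4.** *In either setting, let $\kappa\in(0,1)$. There is $s_*>0$ such that, at intermediate states of any trajectory in $\partial A$ and for $0<s\le s_*$,*
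$$
x_{k+1}+\kappa a_ks\,\nu_{k+1}\in F(x_k+s\nu_k),\qquad \operatorname{dist}(x_k+s\nu_k,A)\ge s/2.
$$

*Proof.* At the displaced pair, with the same $w_k$, the value of $G$ is $-(1-\kappa)\|G_x\|s+o(s)<0$. If $z$ is within $s/2$ of $x_k+s\nu_k$, then
$$G(z,w_k,x_{k+1})\le-\|G_x\|s/2+o(s)<0.$$
Since $x_{k+1}\in\partial A$, it follows that $z\notin A$. Both expansions are uniform by compactness. ∎

Call $A$ *boundary contracting* if, for some $N$, the product of the gains along every $N$-step trajectory in $\partial A$ is at most $1/2$.

**Remark 1.** It suffices to find $N_1$ such that $\gamma_{N_1}\le1/4$ on all bi-infinite trajectories in $\partial A$. Indeed, by compactness there is then $N_2$ such that every $N_1$-step trajectory that extends $N_2$ steps in both directions within $\partial A$ has product at most $1/2$. The product over $2N_2+iN_1$ steps is therefore at most $L^{2N_2}2^{-i}$.

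The next result does not assume hyperbolicity.

**Theorem 5.** *Under Assumption 1, in either setting, $A$ is exponentially stable if and only if it is boundary contracting. If these conditions hold and $\Phi(A)=A$, then there are $M$ and $r>0$ such that*
$$
\mathbf d_{\rm H}(\tilde\Phi^M(X),\tilde\Phi^M(Y))\le\tfrac12\mathbf d_{\rm H}(X,Y) \tag{5}
$$
*for all systems $\tilde G$ near $G$ and all closed $X,Y$ within Hausdorff distance $r$ of $A$.*

*Proof.* Suppose that $A$ is exponentially stable, and take a bi-infinite trajectory in $\partial A$. For fixed $k\ge0$ and small $s$, Lemma 4 gives $\frac12\kappa^k\gamma_ks\le C\rho^ks$. Letting $\kappa\to1$ yields $\gamma_k\le2C\rho^k$, and Remark 1 applies.

Now suppose that $A$ is boundary contracting. Choose $i$ with $L2^{-i}\le1/4$, and set $M=iN+1$.

*Claim.* Let $G_j\to G$. For $0\le k\le M$, let $Y_k^j$ be closed sets that converge to $A$, with $\Phi_j(Y^j_k)\subseteq Y^j_{k+1}$ for $k<M$. Let $(x_k^j)$ be trajectories of $G_j$, and put $s_k^j=\operatorname{dist}(x_k^j,Y_k^j)$. If $s_0^j\to0$, then $s_M^j\le s_0^j/2$ for large $j$.

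Suppose that this fails along a subsequence. Then $s_M^j>0$, so all $s_k^j$ are positive and $x_k^j\notin S$ for $k\ge1$. By (3) and induction, the states lie in $Q'$ and $s_k^j\to0$. Pass to a limit trajectory $(x_k,w_k)$ in $A$.

No $x'\in A$ satisfies $G(x',w_k,x_{k+1})<0$. Otherwise, approximating $x'$ from $Y_k^j$ would give $x_{k+1}^j\in Y_{k+1}^j$. Hence all limit transitions are tight, and $x_k\in\partial A$ for $k<M$. By (2), $s^j_{k+1}\le(a_k+o(1))s^j_k$. Thus $s_M^j\le(L2^{-i}+o(1))s_0^j$, a contradiction. This proves the claim.

Taking $G_j=G$ and $Y_k^j=A$ shows that small distances to $A$ are halved in $M$ steps. Together with (3), this gives exponential stability.

Finally, suppose that $\Phi(A)=A$ and that (5) fails for some $G_j\to G$ and $X_j,Y_j\to A$. By (4), the sets $Y_k^j=\Phi_j^k(Y_j)$ converge to $A$. Every point of $\Phi_j^M(X_j)\setminus\Phi_j^M(Y_j)$ is the end of an $M$-step trajectory from $X_j$, and this trajectory has $s_0^j\le\mathbf d_{\rm H}(X_j,Y_j)$. The claim, applied also with $X_j$ and $Y_j$ exchanged, gives a contradiction. ∎

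## V. Characterizing hyperbolic systems

We first show that hyperbolicity turns stability into contraction, with constants that do not depend on the set.

**Lemma 6.** *Let $G$ be hyperbolic on $Q$. There are $C_0\ge1$ and $\rho\in(0,1)$ such that the following holds for all systems near $G$, in either setting. If $A$ is stable, then every trajectory $(x_k)_{k\le0}$ in $\partial A$ satisfies $\gamma_0\le C_0\rho^{|k|}\gamma_k$. In particular, $A$ is boundary contracting.*

*Proof.* Take $N$ from Lemma 3 with $\theta=1/2$, and start from $k_0=k$. As long as $k_i\le-N$, choose $k_{i+1}$ with
$$|k_{i+1}-k_i|\le N,\qquad\gamma_{k_{i+1}}\le\gamma_{k_i}/2.$$
If the process stops at step $i$, then $i\ge|k|/N-1$, and hence
$$
\gamma_0\le L^N\gamma_{k_i}\le2L^N2^{-|k|/N}\gamma_k.
$$

Suppose that it never stops. The indices $k_i$ are distinct, so $k_i\to-\infty$, and $k-k_i\le Ni$. Choose $\kappa$ with $\kappa^N=2/3$. For large $i$,
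$$\kappa^{k-k_i}\gamma_k/\gamma_{k_i}\ge(4/3)^i.$$
Apply Lemma 4 repeatedly, starting at time $k_i$ with displacement $s=s_*(3/4)^i$. The displacement grows by a factor of at most $L$ per step, and by time $k$ it takes a value in $[s_*/L,s_*]$. Thus trajectories starting arbitrarily close to $A$ reach distance $s_*/(2L)$ from it. This contradicts stability.

The last assertion follows from Remark 1. ∎

**Lemma 7.** *Let $G$ be hyperbolic on $Q$ and let $G_j\to G$. If $A_j\subseteq Q$ is a stable fixed set of $G_j$ and $A_j\to A$, then $A$ is a boundary contracting fixed set of $G$.*

*Proof.* By (3), $F(A)=A$. Let $(x_k)$ be a bi-infinite trajectory in $\partial A$. The point $x_0$ is a limit of points of $A_j$ and also of points outside $A_j$. Hence it is a limit of points $y_j\in\partial A_j$.

Since $F_j(A_j)=A_j$, each $y_j$ is the end of a left-infinite trajectory in $A_j$, which necessarily lies in $\partial A_j$. By Lemma 6, this trajectory has $\gamma_k\ge1/C_0$ for $k\le0$. A diagonal limit is a trajectory in $A$ that ends at $x_0$ and obeys the same bound. It therefore lies in $\partial A$.

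Continue this limit trajectory with $(x_k)_{k\ge0}$. The result lies in $\partial A$, so it is taut. Apply Lemma 3 with $\theta=1/(2C_0)$, and let $N'$ be the resulting horizon. The small value of $\gamma$ cannot occur in the past, so $\gamma_l<1/2$ for some $1\le l\le N'$.

This holds for every shift of the original trajectory. Consequently, $\gamma_k\le2L^{N'}2^{-k/N'}$ for $k\ge0$, and Remark 1 applies. ∎

**Theorem 8.** *Let system (1) satisfy Assumption 1 and be hyperbolic on $Q$. Then the following hold.*

- **(P1)** *Every stable RIS in $Q$, and every minimal RIS in $Q$, is exponentially stable.*
- **(P2)** *There are finitely many stable fixed sets in $Q$. If $G_j\to G$, then every limit of stable fixed sets of $G_j$ in $Q$ is one of them.*
- **(P3)** *Let $\mathcal A$ be a stable RIS in an open safe set $\mathcal X\subseteq Q$. The contraction estimate (5) holds near $K$ in the backward setting. If $\mathcal A$ is a fixed set, it also holds near $\mathcal A$ in the forward setting.*
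- **(P4)** *Let $\mathcal A$ be a stable fixed set in an open safe set $\mathcal X\subseteq Q$. There are $r,C>0$ such that every system $\tilde G$ near $G$ has exactly one fixed set $\tilde{\mathcal A}$ within Hausdorff distance $r$ of $\mathcal A$. This set is exponentially stable, and the complement $\tilde K$ of its safe robust DOA satisfies*
$$
\mathbf d_{\rm H}(\tilde{\mathcal A},\mathcal A)+\mathbf d_{\rm H}(\tilde K,K)\le C\|\tilde G-G\|.
$$

*Conversely, if Assumption 1 holds and $F(Q)\subseteq\operatorname{int}Q$, then (P2)–(P4) imply hyperbolicity on $Q$.*

*Proof.* **(P1).** For a stable RIS, combine Lemma 6 and Theorem 5. Let $A$ be a minimal RIS. Since $F_\delta(A)\subseteq\operatorname{int}A$, the set $A_\delta=\bigcap_kF_\delta^k(A)$ is an attractor of $G+\delta$. By Lemma 7, any limit of $A_\delta$ as $\delta\to0$ is a boundary contracting RIS contained in $A$. By minimality it equals $A$, and Theorem 5 applies.

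**(P2).** The assertion about limits follows from Lemma 7 and Theorem 5. If there were infinitely many stable fixed sets, a sequence of distinct ones would converge to some $A$. Estimate (5) would then give $\mathbf d_{\rm H}(A_j,A)\le\frac12\mathbf d_{\rm H}(A_j,A)$ for large $j$, which is impossible.

**(P3).** By (P1) and Lemma 1, $K$ is stable for $G^*$. Apply Lemma 6 and Theorem 5 in each setting.

**(P4).** In either setting, (4) gives $\mathbf d_{\rm H}(\tilde\Phi^M(A),A)\le C_1\|\tilde G-G\|$. For $\tilde G$ near $G$, the map $\tilde\Phi^M$ is therefore a contraction of the Hausdorff ball of radius $r$ about $A$ into itself. Its fixed point lies within $2C_1\|\tilde G-G\|$ of $A$. By (4), the image of this fixed point under $\tilde\Phi$ is a fixed point of $\tilde\Phi^M$ in the same ball, so the two coincide.

In the forward setting, this produces $\tilde{\mathcal A}$. Applying (4) and (5) to $\tilde{\mathcal A}$ and $\tilde{\mathcal A}\cup\{x\}$ gives exponential stability, with constants independent of $\tilde G$. In particular, a fixed neighborhood of $\mathcal A$ lies in the safe robust DOA of $\tilde{\mathcal A}$ for all $\tilde G$ near $G$.

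In the backward setting, we obtain a set $K'$, and we must show that $K'=\tilde K$. From each point of $K'$, some trajectory of the perturbed system (1) remains in $K'$ as long as it remains in $\mathcal X$. Since $K'$ is at a positive distance from $\tilde{\mathcal A}$, we get $K'\subseteq\tilde K$.

By Lemma 1, the compact set $\{\operatorname{dist}(\cdot,K)\ge r\}$ is carried safely into the interior of the above neighborhood of $\mathcal A$ in finitely many steps. This persists for nearby systems, so $\tilde K\subseteq K+r\mathbb B$. Thus $\tilde K$ is a fixed point of $\tilde\Phi$ within distance $r$ of $K$, and $\tilde K=K'$.

**Converse.** Take $\mathcal X=\operatorname{int}Q$, which contains every fixed set in $Q$. By (P3) and (4), all stable fixed sets in $Q$, and the corresponding sets $K$, are exponentially stable in their respective settings. By Theorem 5, they are boundary contracting.

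Let $(x_l)$ be a bi-infinite taut trajectory in $Q$, and fix $k$. Let $R$ be the set of states reached from $x_k$ by one or more strict transitions. Its closure $\bar R\subseteq\mathcal X$ is a RIS that contains $F(x_k)$. For $l>k$ we have $x_l\in\partial\bar R$. Indeed, if $x_l\in\operatorname{int}\bar R$, then some point of $R$ near $x_l$ has a strict transition to $x_{l+1}$, contrary to tautness.

The state $x_k$ lies in the safe robust DOA of the attractor $\bigcap_iF_\delta^i(\bar R)$ of $G+\delta$. Let $K_\delta$ be the complement of this DOA. By (P2), along some sequence $\delta\to0$ these attractors converge to a stable fixed set $\mathcal A_k\subseteq\bar R$. Let $\mathcal D^{(k)}$ be its DOA and $K^{(k)}$ the complement. By (P4), $K_\delta\to K^{(k)}$.

If $x_{k+1}\in\operatorname{int}K^{(k)}$, then $x_k$ has a strict transition into $K^{(k)}$. For small $\delta$, this gives a transition of $G+\delta$ from $x_k$ into $K_\delta$, which is impossible. Hence $x_{k+1}\in\overline{\mathcal D^{(k)}}$. There are now two cases.

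*Case 1: $x_{k+1}\in\mathcal D^{(k)}$ for some $k$.* All limit points of $x_l$ as $l\to\infty$ then lie in $\mathcal A_k\cap\partial\bar R\subseteq\partial\mathcal A_k$. By boundary contraction and compactness, all sufficiently late $N$-step products are at most $3/4$. Hence $\gamma_l\to0$ as $l\to\infty$.

*Case 2: $x_{k+1}\in\partial\mathcal D^{(k)}$ for all $k$.* By (P2), the same DOA $\mathcal D$ occurs along a sequence $k\to-\infty$. The set $\overline{\mathcal D}$ is invariant under $F$, and $K$ is invariant under $F^*$. Therefore, all sufficiently early states lie in $\overline{\mathcal D}\cap K=\partial K$. Boundary contraction for $G^*$ gives $\gamma_l\to0$ as $l\to-\infty$. ∎

**Remark 2.** Assumption 1 alone does not imply these properties. Let $U=\frac12\mathbb B$ and $f(x)=\varrho(\|x\|)x/\|x\|$, where $\varrho$ is smooth, $\varrho'>0$, and $\varrho$ is linear near $0$. If $\varrho(s)+\frac12=s-(s-1)^3$ near $s=1$, then $\mathbb B$ is stable but not exponentially stable. If $\varrho(s)+\frac12-s$ changes sign infinitely often near $s=1$, then there are infinitely many attractors.

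## VI. Density of hyperbolic systems

### A. Pinning taut trajectories to lines

A function on a line is extended to $\mathbb R^n$ by orthogonal projection.

**Lemma 9** (See the proof in Appendix B). *There is a locally finite, periodic family of lines $\ell$, with unit directions $e_\ell$ parallel to coordinate axes and smooth functions $\beta_\ell:\ell\to[0,1]$, such that the following hold for some $b,R_0>0$.*

1. *The tubes $T_\ell=\{\xi\in\operatorname{supp}\beta_\ell:\operatorname{dist}(\xi,\ell)\le2b\}$ are pairwise disjoint.*
2. *For every $\xi\in\mathbb R^n$ and every unit vector $p$, there are $\ell$ and $\xi'\in\ell$ with*
$$
\|\xi'-\xi\|\le R_0,\qquad p\cdot(\xi'-\xi)=0,\qquad\beta_\ell(\xi')=1,\qquad p\cdot e_\ell=\|p\|_\infty.
$$

Put $\zeta(s)=(1-s/b)_+$ and define
$$
V(\xi)=\sum_\ell\beta_\ell(\xi)\,\zeta(\operatorname{dist}(\xi,\ell))\,e_\ell.
$$
Choose smooth functions $\zeta_j:[0,\infty)\to[0,1]$ that converge uniformly to $\zeta$, are constant near $0$, vanish beyond $3b/2$, and have a common Lipschitz constant. Replacing $\zeta$ by $\zeta_j$ gives smooth fields $V_j$. Let $\Lambda$ be a common Lipschitz constant of $V$ and all $V_j$.

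Fix $0<\eta_0<1/(4\Lambda)$. For $h\in(0,1)$ and $\eta\in[\eta_0,2\eta_0]$, set
$$
\Theta_\eta(x)=x+\eta hV(x/h),\qquad H_\eta(x,w,y)=G(\Theta_\eta(x),w,y).
$$
The function $H_\eta$ is not $C^1$, but its taut trajectories are well defined. Along such a trajectory, let $p_k$ and $q_k$ be the unit vectors in the directions of
$$
G_y(\Theta_\eta(x_{k-1}),w_{k-1},x_k)\qquad\text{and}\qquad-G_x(\Theta_\eta(x_k),w_k,x_{k+1}).
$$

**Lemma 10.** *Let $c=1/(2\sqrt n)$. If $h$ is small enough, then for every $\eta\in[\eta_0,2\eta_0]$, every bi-infinite taut trajectory of $H_\eta$ in $Q$ has finitely many distinct states. Each $x_k$ lies on a line $h\ell_k$, and with $e_k=e_{\ell_k}$,*
$$
\beta_{\ell_k}(x_k/h)\ge\tfrac12,\qquad p_k\cdot e_k\ge c,\qquad q_k\cdot e_k\ge c. \tag{6}
$$

*Proof.* Consider any sequence $h\to0$, with arbitrary admissible choices of $\eta$, of the trajectory, and of $k$. Write $p=p_k$, $q=q_k$, and $\xi=x_k/h$. Uniformly for bounded $v$,
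$$
\begin{aligned}
H_\eta(x_{k-1},w_{k-1},x_k+hv)&=h\|G_y\|\,\big(p\cdot v+o(1)\big),\\
H_\eta(x_k+hv,w_k,x_{k+1})&=-h\|G_x\|\,\big(q\cdot v+\eta\,q\cdot(V(\xi+v)-V(\xi))+o(1)\big).
\end{aligned}
$$
By tautness, these two numbers cannot both be negative.

First, $p-q\to0$. Otherwise, since $\|V\|\le1$, taking $v$ to be a large fixed multiple of $q-p$ would make both numbers negative along a subsequence.

Next, take $\xi'$ from Lemma 9 and put $v=\xi'-\xi-\tau p$, with $\tau>0$ fixed. The first number is eventually negative, so the second is not. Hence
$$
-\tau+\eta\big(\|p\|_\infty-\Lambda\tau-p\cdot V(\xi)\big)\le o(1).
$$
Since $\tau$ is arbitrary, $p\cdot V(\xi)\ge\|p\|_\infty-o(1)$. Thus $\xi$ lies in a tube $T_\ell$. Writing $e=e_\ell$, and $\beta,\zeta$ for the two factors of $V$ at $\xi$, we obtain
$$
\beta\to1,\qquad\zeta\to1,\qquad p\cdot e\ge n^{-1/2}-o(1).
$$
This gives the inequalities in (6). The derivative $\beta'$ along $e$ tends to zero, because $|\beta'|^2\le2(1-\beta)\sup|\beta''|$.

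Suppose that $\xi\notin\ell$ along a subsequence. Then $\Theta_\eta$ is smooth near $x_k$ with invertible derivative, and tautness forces $D\Theta_\eta^\top q$ to be parallel to $p$. Let $z$ be the unit vector orthogonal to $\ell$ that points from $\ell$ to $\xi$, and put $v=z-\frac{p\cdot z}{p\cdot e}\,e$. This vector is bounded and orthogonal to $p$. Therefore,
$$
0=q\cdot D\Theta_\eta v=q\cdot v-\eta\,(q\cdot e)\Big(\frac\beta b+\frac{p\cdot z}{p\cdot e}\,\beta'\zeta\Big).
$$
The upper limit of the right-hand side is at most $-\eta_0/(b\sqrt n)$, a contradiction. Hence $x_k\in h\ell$ for all small $h$.

Finally, by (6) and compactness, there is $t_*>0$ such that
$$H_\eta(x_{k-1},w_{k-1},x_k-te_k)<0\qquad\text{for }0<t\le t_*.$$
By tautness, none of the points $x_k-te_k$ is a state of the trajectory. Distinct states assigned to the same line are therefore at least $t_*$ apart. Only finitely many of the lines $h\ell$ meet $Q$, so there are finitely many states. ∎

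### B. Removing the degenerate trajectories

Fix $h$ as in Lemma 10, and let $t_k$ be the arclength coordinate on $h\ell_k$ in the direction $e_k$. Near the $k$th transition, the restriction of $H_\eta$ to the two lines is $C^1$ in $(t_k,t_{k+1},\eta)$, with derivatives jointly continuous in these variables and $w$. By (6), the derivatives satisfy
$$
\partial_{t_k}H=(1+\eta\beta')\,G_x\cdot e_k<0,\qquad
\partial_\eta H=h\beta\,G_x\cdot e_k<0,\qquad
\partial_{t_{k+1}}H=G_y\cdot e_{k+1}>0. \tag{7}
$$
Define the positive numbers
$$
\lambda_k=-\frac{\partial_{t_k}H}{\partial_{t_{k+1}}H},\qquad
\mu_k=-\frac{\partial_\eta H}{\partial_{t_{k+1}}H},
$$
and put $\hat\gamma_0=1$ and $\hat\gamma_{k+1}=\lambda_k\hat\gamma_k$.

**Lemma 11.** *For almost every $\eta\in[\eta_0,2\eta_0]$, every bi-infinite taut trajectory of $H_\eta$ in $Q$ satisfies $\inf_k\hat\gamma_k=0$.*

*Proof.* **Step 1: reduction to finite trajectories.** Suppose that $\inf\hat\gamma_k>0$, and let $P$ be the finite set of states. Call any transition between points of $P$ an *edge*. Every edge extends to a bi-infinite trajectory in the taut set $P$, so it satisfies (7). The edges form a compact set on which $\lambda$ is continuous. A *loop* is a closed path of edges, and its *multiplier* is the product of its values of $\lambda$.

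Suppose that every simple loop from which $x_0$ can be reached has multiplier greater than $1$. By compactness, these multipliers are bounded away from $1$. The path from $x_{-k}$ to $x_0$ decomposes into a simple path and at least $k/|P|-1$ such loops. Hence $\hat\gamma_{-k}\to0$, a contradiction.

Thus some loop with multiplier at most $1$ leads to $x_0$. Likewise, $x_0$ leads to a loop with multiplier at least $1$. So $H_\eta$ has a finite taut trajectory of one of two types:

- **(I)** a loop with multiplier $1$;
- **(II)** a loop with multiplier less than $1$, followed by a path, followed by a loop with multiplier greater than $1$.

We show that both types occur only for a null set of $\eta$.

**Step 2: an increment formula.** Fix the length $J$, the lines $\ell_0,\dots,\ell_J$, and the indices at which the loops begin and end. There are countably many choices. Let $Z$ be the set of tuples $(\eta,t_0,\dots,t_J,w_0,\dots,w_{J-1})$ that describe taut trajectories with these data, with $\beta>0$ at every state and with the signs in (7). This is a separable metric space.

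Let $z',z''\in Z$ tend to $z\in Z$, and let $\Delta$ be the difference of their $(\eta,t)$ coordinates. Tautness gives
$$
H_{\eta'}(x_k',w_k'',x'_{k+1})\ge0=H_{\eta''}(x_k'',w_k'',x''_{k+1}),
$$
and the same relation with $z'$ and $z''$ exchanged. Applying the mean value theorem to both inequalities, we obtain
$$
\Delta t_{k+1}=\lambda_k\Delta t_k+\mu_k\Delta\eta+o(\|\Delta\|), \tag{8}
$$
where $\lambda_k$ and $\mu_k$ are evaluated at $z$.

**Step 3: type (II).** Let $z$ be of type (II). Iterating (8) around the first loop gives $\Delta t_0=c_0\Delta\eta+o(\|\Delta\|)$ with $c_0>0$. Hence
$$\Delta t_k=c_k\Delta\eta+o(\|\Delta\|),\qquad c_{k+1}=\lambda_kc_k+\mu_k>0.$$
Let the last loop begin at index $i$. Its multiplier exceeds $1$, so $c_J>c_i$. Since $\Delta t_J=\Delta t_i$, we get $\Delta\eta=o(\|\Delta\|)$, and then $\Delta=o(\|\Delta\|)$. Thus $\eta$ is constant on a neighborhood of $z$ in $Z$. By separability, type (II) occurs for only countably many $\eta$.

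**Step 4: type (I).** Let $z$ be of type (I). Iterating (8) around the loop gives $\Delta\eta=o(\|\Delta\|)$. By (8) again, $\|\Delta\|\le C|\Delta t_0|$ on a neighborhood $Z_0$ of $z$ in $Z$. Hence $\eta=\psi(t_0)$ on $Z_0$ for a Lipschitz function $\psi$, which we extend to $\mathbb R$.

Let $I$ be the set of values of $t_0$ at the points of type (I) in $Z_0$. For any $\tau>0$, each such point has a neighborhood on which $|\Delta\eta|\le\tau|\Delta t_0|$. So $I$ is a countable union of sets on each of which $\psi$ is $\tau$-Lipschitz. At a nonisolated point of one of these sets, $|\psi'|\le\tau$ whenever the derivative exists.

It follows that $\psi'=0$ almost everywhere on $I$. Since $\psi$ is Lipschitz, $\psi(I)$ is null. Countably many neighborhoods $Z_0$ cover the points of type (I), which completes the proof. ∎

**Remark 3.** Types (I) and (II) are analogues of the fold and heteroclinic bifurcations observed numerically in [10].

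We can now prove the main result.

**Theorem 12.** *Let $n\ge2$, and fix $W$, $U$, and a closed ball $Q$. Among the maps $f$ satisfying Assumption 1, those for which (1) is hyperbolic on $Q$ form a $C^1$ open and dense set. More precisely, for every such $f$ there are $C^\infty$ diffeomorphisms $\Theta$ of $\mathbb R^n$, arbitrarily close to the identity in the uniform $C^1$ norm, such that*
$$x_{k+1}=f(\Theta(x_k),w_k)+u_k$$
*is hyperbolic on $Q$.*

*Proof.* Openness is Lemma 3. Given a small $\eta_0$, choose $h$ by Lemma 10 and $\eta$ by Lemma 11. Put
$$\Theta^j(x)=x+\eta hV_j(x/h),\qquad H^j(x,w,y)=G(\Theta^j(x),w,y).$$
Since $\eta\Lambda<1/2$, each $\Theta^j$ is a smooth diffeomorphism, and its $C^1$ distance from the identity is at most $2\eta_0(1+\Lambda)$. The systems $H^j$ satisfy Assumption 1 and converge to $H_\eta$ locally uniformly. It suffices to show that one of them is hyperbolic.

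Suppose that none is. After a time shift, each $H^j$ has a bi-infinite taut trajectory $(x_k^j,w_k^j)$ in $Q$ with $\gamma_k^j\ge1/2$ for all $k$. A diagonal limit is a taut trajectory of $H_\eta$, to which Lemma 10 applies. The normal $\nu_k^j$ is the direction of $H^j_y$ at the incoming transition, so $\nu_k^j\to p_k$.

The full derivatives of $\Theta^j$ need not converge, but their derivatives along the lines do. Indeed, the distance to $\ell_k$ is constant in the direction $e_k$, so
$$
D\Theta^j(x_k^j)e_k=(1+\eta\beta'\zeta_j)\,e_k\longrightarrow(1+\eta\beta')\,e_k.
$$
Consequently, at the $k$th transition,
$$
a_k^j\,\frac{\nu_k^j\cdot e_k}{\nu_{k+1}^j\cdot e_{k+1}}
=\frac{-H_x^j\cdot e_k}{H_y^j\cdot e_{k+1}}\longrightarrow\lambda_k.
$$
The products telescope, and (6) gives
$$
\hat\gamma_k=\frac{p_0\cdot e_0}{p_k\cdot e_k}\,\lim_{j\to\infty}\gamma_k^j\ge\frac c2\qquad\text{for all }k\in\mathbb Z.
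$$
This contradicts the choice of $\eta$. ∎

Thus (P1)–(P4) hold on one open and dense set of systems, simultaneously for all RISs and all open safe sets in $Q$. On this set, the $\ell_p$-stability hypothesis of [1] holds for every $p>0$ and every stable or minimal RIS in $Q$.

## VII. DOA estimation

### A. Initial ROA

Let $U=\varepsilon\mathbb B$. For a transition $(x,w,y)$ and $r>0$, define
$$
a_r(x,w,y)=\max\left\{\frac{\|D_xf(x',w)^\top u\|}{\|u\|}:\ \|x'-x\|\le r,\ u=y-f(x',w),\ \|u\|\ge\varepsilon\right\},
$$
where $\max\emptyset=0$. We say that $(N,r)$ *passes the test* for a RIS $\mathcal A\subset\mathcal X$ if $\mathcal A+r\mathbb B\subseteq\mathcal X$ and the product of $a_r$ is at most $1/2$ along every $N$-step trajectory in the collar $\{0<\operatorname{dist}(\cdot,\mathcal A)\le r\}$.

**Corollary 1.** *Let Assumption 1 hold with $U=\varepsilon\mathbb B$. Some pair $(N,r)$ passes the test if and only if $\mathcal A$ is exponentially stable. For such a pair, let $L_1\ge1$ bound $\|D_xf\|$ on $(\mathcal A+r\mathbb B)\times W$, and set*
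$$
v(x)=\max_{0\le k<N}2^{k/N}\,\mathbf d^{\rm a}_{\rm H}(F^k(x),\mathcal A).
$$
*Then $E=\{v<rL_1^{-N}\}$ is an open safe robust ROA, and $v(y)\le2^{-1/N}v(x)$ for all $x\in E$ and $y\in F(x)$.*

*Proof.* Write $d=\operatorname{dist}(\cdot,\mathcal A)$. Take a transition $(x,w,y)$ with $d(x)\le r$, and let $\bar x$ be a nearest point of $\mathcal A$ to $x$. On the segment from $x$ to $\bar x$, the function $(\|y-f(\cdot,w)\|-\varepsilon)_+$ starts at zero and has slope at most $\min\{a_r,L_1\}$. Its value at $\bar x$ is at least $d(y)$. Hence
$$d(y)\le\min\{a_r,L_1\}\,d(x).$$

Suppose that the test is passed and $d(x_0)\le rL_1^{-N}$. During the next $N$ steps, a trajectory either enters $\mathcal A$ or remains in the collar. In both cases $d(x_N)\le d(x_0)/2$. This gives exponential stability and the decrease of $v$. Since $v$ is continuous, vanishes on $\mathcal A$, and satisfies $v\ge d$, the assertions about $E$ follow.

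Conversely, let $\mathcal A$ be exponentially stable. By Theorem 5, there is $N$ such that all $N$-step products of gains in $\partial\mathcal A$ are at most $1/4$. As $r\to0$, trajectories in the collar accumulate on trajectories in $\partial\mathcal A$, and $\limsup a_r\le a$ along convergent transitions. The test is therefore passed for all small $r$. ∎

For ball-shaped additive disturbances, this supplies the initial ROA asked for in [1]. By Theorems 8 and 12, the test succeeds for every stable or minimal RIS in $\mathcal X$ on an open and dense set of systems.

### B. Convergence of finite-horizon estimates

Given an open safe robust ROA $E$, define
$$
\mathcal D_k=\{x:F^i(x)\subseteq\mathcal X\text{ for }0\le i<k,\ F^k(x)\subseteq E\}.
$$

**Corollary 2.** *Let system (1) satisfy Assumption 1 and be hyperbolic on $Q$. Let $\mathcal A$ be a stable RIS in an open safe set $\mathcal X\subseteq Q$. Then each $\mathcal D_k$ is a safe robust ROA, and there are $C>0$ and $\rho\in(0,1)$ such that*
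$$
\{x\in\mathcal D:\operatorname{dist}(x,\partial\mathcal D)>C\rho^k\}\subseteq\mathcal D_k\subseteq\mathcal D\qquad\text{for all }k\ge0.
$$

*Proof.* The sets $\mathcal D_k$ are open and increasing, and $F(\mathcal D_k)\subseteq\mathcal D_k$. By (P1) and Lemma 1, their union is $\mathcal D$. Hence they eventually contain each compact set $\{\operatorname{dist}(\cdot,K)\ge r\}$, so their complements converge to $K$. In the backward setting, these complements are the iterates $\Phi^k(\mathbb R^n\setminus E)$. By (P3), the convergence is geometric. ∎

In particular, a horizon of order $\log(1/\delta)$ recovers the DOA up to a boundary layer of width $\delta$.

## VIII. Conclusion

For locally invertible systems in dimension $n\ge2$ whose additive disturbance set is a compact domain with $C^1$ boundary, hyperbolicity on a given ball is $C^1$ open and dense. It yields finitely many attractors, exponential stability of all stable and minimal RISs, linear sensitivity to model errors, and geometric convergence of safe robust DOA estimates. In a trapping ball, it is equivalent to properties (P2)–(P4).

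The constants depend on the system, and we make no claim about computational cost in high dimension. The proofs do not cover disturbance sets with corners, disturbances acting only in some directions, or singular Jacobians. They also do not decide density in the $C^r$ topology for $r\ge2$, because the pinning perturbation has large second derivatives.

## References

[1] M. Serry, M. Fitzsimmons, and J. Liu, "Safe and robust domains of attraction for discrete-time systems: A set-based characterization and certifiable neural network estimation," arXiv:2603.03082, 2026.

[2] C. Bonatti and L. J. Díaz, "Connexions hétéroclines et généricité d'une infinité de puits et de sources," *Ann. Sci. École Norm. Sup.*, vol. 32, 1999.

[3] V. Araújo, "Attractors and time averages for random maps," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 17, 2000.

[4] J. S. W. Lamb, M. Rasmussen, and C. S. Rodrigues, "Topological bifurcations of minimal invariant sets for set-valued dynamical systems," *Proc. Amer. Math. Soc.*, vol. 143, 2015.

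[5] H. Zmarrou and A. J. Homburg, "Bifurcations of stationary measures of random diffeomorphisms," *Ergodic Theory Dynam. Systems*, vol. 27, 2007.

[6] A. A. Davydov, *Qualitative Theory of Control Systems*. American Mathematical Society, 1994.

[7] A. J. Homburg and T. R. Young, "Bifurcations for random differential equations with bounded noise on surfaces," *Topol. Methods Nonlinear Anal.*, vol. 35, 2010.

[8] L. Grüne, *Asymptotic Behavior of Dynamical and Control Systems under Perturbation and Discretization*, Lecture Notes in Mathematics 1783. Springer, 2002.

[9] K. Kourliouros, J. S. W. Lamb, M. Rasmussen, W. H. Tey, K. G. Timperi, and D. Turaev, "Smooth persistence of attractors for set-valued dynamical systems: A boundary map approach," arXiv:2303.01895, 2023.

[10] J. S. W. Lamb, M. Rasmussen, and W. H. Tey, "Bifurcations of the Hénon map with additive bounded noise," arXiv:2504.02776, 2025.

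[11] R. J. Sacker and G. R. Sell, "Existence of dichotomies and invariant splittings for linear differential systems I," *J. Differential Equations*, vol. 15, 1974.

[12] R. Mañé, "Quasi-Anosov diffeomorphisms and hyperbolic manifolds," *Trans. Amer. Math. Soc.*, vol. 229, 1977.

[13] S. Aubry and G. Abramovici, "Chaotic trajectories in the standard map. The concept of anti-integrability," *Physica D*, vol. 43, 1990.

## Appendix A: Proof of Lemma 2

By the mean value theorem,
$$G_j(x_j',w_j,y_j)\le(\|G_x(x,w,y)\|+o(1))\|x_j-x_j'\|.$$
Moving $y_j$ in the direction of $-G_y(x,w,y)$ decreases the left-hand side at the rate $\|G_y(x,w,y)\|+o(1)$. This proves (2).

For (3), we similarly have
$$G_2(x',w,y)\le\|G_1-G_2\|+C\|x-x'\|.$$
If the left-hand side is nonpositive, there is nothing to prove. Otherwise, $(x',w,y)$ is a point of a fixed compact set at which $|G|$ is small. At all such points, $\|G_y\|\ge2c_1$ for some $c_1>0$. By uniform continuity, $G_2$ decreases at rate at least $c_1$ along a segment of fixed length in the direction of $-G_y$. This proves (3) once $r_0$ and the neighborhood of $G$ are small enough. The bounds on the gains follow by compactness. ∎

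## Appendix B: Proof of Lemma 9

Let $n\ge3$. Assign distinct numbers $c_e\in[0,1)$ to the $2n$ signed coordinate vectors $e$. Take the lines
$$c_e(1,\dots,1)+z+\mathbb Re,\qquad z\in\mathbb Z^n,$$
with direction $e$ and $\beta_\ell\equiv1$.

Distinct lines with the same direction are at least $1$ apart. For two lines with different directions $e$ and $e'$, some coordinate is constant on both, and its values differ by $c_e-c_{e'}$ modulo $1$. So the first property holds for small $b$.

Given $\xi$ and $p$, choose $e$ with $p\cdot e=\|p\|_\infty\ge n^{-1/2}$. Some line with direction $e$ passes within $\sqrt n$ of $\xi$. It meets the hyperplane $\xi+p^\perp$ within distance $\sqrt n+n$ of $\xi$, which gives the second property.

Now let $n=2$. For $i,j\in\mathbb Z$, take the vertical lines $\xi_1=i$ with direction $(0,(-1)^i)$ and the horizontal lines $\xi_2=j$ with direction $((-1)^j,0)$. At the crossing $(i,j)$, *cut* the vertical line if $i+3j\equiv0\pmod{11}$, and cut the horizontal line otherwise. Choose the functions $\beta_\ell$ periodically, equal to $0$ within distance $1/10$ of each cut of $\ell$ and equal to $1$ at distance at least $1/5$ from all its cuts. The first property holds with $b=1/40$.

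Given $\xi$ and $p$, choose $e$ as before. Intersect the line $\xi+p^\perp$ with eleven consecutive lines of direction $e$ near $\xi$. The intersection points lie within a fixed distance of $\xi$. Suppose that $\beta_\ell<1$ at all of them. Then each is within $1/5$ of a cut. The second differences of these cuts are integer vectors of length less than $4/5$, so they vanish, and the cuts form an arithmetic progression.

If $e$ is vertical, the step of this progression is $(2,s)$ with $|s|\le2$. Since all its points are cuts of vertical lines, $2+3s\equiv0\pmod{11}$, which is impossible.

If $e$ is horizontal, the step is $(s,2)$ with $|s|\le2$. Since $s+6\not\equiv0\pmod{11}$, one of the eleven points satisfies $i+3j\equiv0\pmod{11}$. The horizontal line is not cut at that point, which is again a contradiction.

Hence $\beta_\ell=1$ at one of the intersection points, and the second property holds. ∎
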